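# On Randomly Projected Hierarchical Clustering in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single linkage algorithm RP-SLC of Schneider and Vlachos cuts the data by random hyperplanes through random data points. It compares only points that end in the same leaf, and it is known to be exact under a density condition. We ask what it guarantees without any condition. With $N^\varepsilon$ runs and leaves of constant size, we show that it approximates the dendrogram of every set of $N$ Euclidean points within a factor that depends only on $\varepsilon$. No cluster stays isolated longer than $\exp(O(\varepsilon^{-1}\log^3\varepsilon^{-1}))$ times its true merge height, and a factor $\exp(\Omega(1/\varepsilon))$ can occur. The same bounds hold for nearest neighbor search in the underlying random projection forest. If points are also compared with the pivots, the worst case drops to $\Theta(1/\varepsilon)$.

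## 1 Introduction

Random projection trees are a popular way to avoid computing all pairwise distances. They need no distance scale, and they are built by comparing projected values only. Schneider and Vlachos [9] use them for single linkage clustering (SLC) and the minimum spanning tree (MST). Their guarantee requires leaves that are large enough to hold all points near any MST edge. One distant outlier already forces leaves of size of order $N$. Their experiments, however, succeed with leaves of fewer than 14 points.

This raises the question of how wrong the output can be when the condition fails. Arguments from hashing do not answer it. The cuts go wherever the data are dense, so they may pass close to a short edge again and again. Once that edge is lost, a longer one has to take its place, and the longer one can be lost in turn.

We measure the error by the *delay*, the factor by which a true cluster stays isolated for too long. For $r=N^\varepsilon$ runs, the contributions are:

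- **A guarantee for the unmodified algorithm on all inputs.** The delay is at most $\exp(O(\varepsilon^{-1}\log^3\varepsilon^{-1}))$, regardless of the dimension and the spread of the data. The same factor bounds the error of the MST weight and of nearest neighbor queries (Section 6).
- **A nearly matching lower bound** of $\exp(\Omega(1/\varepsilon))$ (Section 7). For the $\Theta(\log N)$ runs used in [9], the worst-case delay lies between $N^{\Omega(1/\log\log N)}$ and $N^{O(1)}$.
- **An exponential improvement at no asymptotic cost.** If each pivot is compared with the set that it splits, the worst-case delay is $\Theta(1/\varepsilon)$ (Section 8).

Two gaps remain. One is the factor $\log^3\varepsilon^{-1}$ in the exponent. The other concerns the height at which two given points are joined, where our upper bound has $\varepsilon^{-2}$ in place of $\varepsilon^{-1}$. We make no attempt to optimize constants.

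### 1.1 Overview

Color a cluster red and the remaining points blue. We follow a close red-blue pair down the tree. Since the pivot is uniform, a pair that is cut can almost always be replaced by another one (Section 4). The difficulty is to stop the replacements from growing.

Section 5 gives a dichotomy for the directions of the points around the pair. If they have large Gaussian width, some of these points survive many cuts, so the pair grows slowly. If the width is small, then with fair probability a few cuts empty a wide shell around the pair, and growth stops for good.

## 2 Related Work

Random projection trees were introduced by Dasgupta and Freund [3], who bound the diameters of cells. The closest work is that of Dasgupta and Sinha [4]. They bound the probability of separating a query from its nearest neighbor by a potential function of the data, which is small for doubling measures and for a topic model. The bound of Yan et al. [11] for forests depends on the "neck size" of the data. Recent bounds for searching a single leaf of a $k$-d tree [2] assume random data. Like [9], these results say nothing when many points are almost as close as the nearest one. We know of no earlier approximation guarantee on arbitrary data for leaf-only search in random projection trees.

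Algorithms designed around hashing have better trade-offs. In particular, [5] gives spanners with stretch $O(1/\sqrt\varepsilon)$ and about $N^{1+\varepsilon}$ edges. Our lower bound shows that plain forests are exponentially worse. Checking pivots stored at inner nodes was shown to improve a different structure, the LSH forest for Hamming space, in [1].

The potential in Lemma 5.1 is a variant of the Wills functional [10]. The proof of Lemma 5.2 follows the net-and-residual scheme of Plan and Vershynin [8]. The counting in Section 6.2 uses the standard arguments of Borůvka steps and ball growing.

## 3 Preliminaries

Let $\mathcal P$ consist of $N$ distinct points in $\mathbb R^d$, where $d\ge2$ and $N$ exceeds a suitable constant. The letters $c,C$ denote positive constants that may change from line to line. *Whp* means with probability $1-N^{-C}$ for any prescribed $C$.

For $\emptyset\ne\mathcal A\subsetneq\mathcal P$, let $\delta(\mathcal A)$ be the distance between $\mathcal A$ and its complement.

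**Definition 1.** The *delay* of $\mathcal A$ in a graph $G$ on $\mathcal P$ is the length of the shortest edge of $G$ leaving $\mathcal A$, divided by $\delta(\mathcal A)$. The delay of $G$ is the largest delay of the $2N-2$ proper clusters of the true SLC dendrogram.

Thus SLC on $G$ first joins a point of $\mathcal A$ to an outside point at the true height times the delay. For a singleton, the delay is the approximation factor of its nearest neighbor in $G$.

On a random line, $R$ is projected between $P$ and $T$ with probability $\angle PRT/\pi$. If $|R-P|\ge x|P-T|$ with $x\ge1$, this angle is acute and its sine is at most $1/x$. Hence

$$\Pr[R\text{ is projected between }P\text{ and }T]\le \frac1{2x}.\tag{3.1}$$

Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors. For a finite set $Y$ of vectors, put $M_Y(g)=\max_{y\in Y}\langle g,y\rangle$. The *width* of $Y$ is $w(Y)=\mathbb E M_Y(g)$. We use the following standard facts [6, 7].

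**Theorem 3.1.**

(a) (Concentration) If $f$ is $K$-Lipschitz, then $\operatorname{Var}f(g)\le K^2$ and $\ln\mathbb Ee^{f(g)}\le\mathbb Ef(g)+K^2/2$. Also $\Pr[f(g)\le\mathbb Ef(g)-x]\le e^{-x^2/(2K^2)}$ for $x>0$.

(b) (Sudakov) $Y$ has a $\rho$-net $Z\subseteq Y$ with $\ln|Z|\le Cw(Y)^2/\rho^2$.

(c) (Chevet, Gordon) $\mathbb E\max_{y\in Y}\big(\sum_{i\le\tau}\langle g_i,y\rangle^2\big)^{1/2}\le w(Y)+\sqrt\tau\max_{y\in Y}|y|$.

## 4 Partitioning of Data

We recall the algorithm of [9]. Throughout, $minPts\ge3$.

> **Partition**$(\mathcal S)$
> 1. If $|\mathcal S|<minPts$, output $\mathcal S$ as a leaf and stop.
> 2. Draw a Gaussian direction $g$ and a uniform pivot $R\in\mathcal S$.
> 3. Recurse on $\{x\in\mathcal S:\langle g,x\rangle\le\langle g,R\rangle\}$ and on the rest of $\mathcal S$.
>
> **RP-SLC.** Run Partition$(\mathcal P)$ independently $r$ times. Let $G$ join all pairs that share a leaf. Return the SLC of $G$.

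The sets $\mathcal S$ are called *cells*. In [9], all cells of one depth share their direction. This does not affect us, because we only follow one path of cells, chosen step by step.

If the pivot is the last point in the projected order, the cell does not change. In Sections 4–6 we skip such steps. A cell of $n$ points is then cut at one of its $n-1$ *gaps*, uniformly and independently of $g$.

**Lemma 4.1.** There is $H=O(\log N)$ such that the followed path has more than $H$ steps with probability at most $N^{-2}$.

*Proof.* At least half of the gaps leave at most $3n/4$ points on each side. So each step shrinks the cell by this factor with probability at least $1/3$, even if no steps are skipped. Apply the Chernoff bound. ∎

Fix $\mathcal A$. Call its points red and all others blue. The next lemma is where the uniform pivot matters. With median cuts, two distant groups of $N/2$ points would almost always be separated at the root, and $G$ would be disconnected.

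**Lemma 4.2.** Let $P\in\mathcal S$ be red and $T\in\mathcal S$ blue. The split of $\mathcal S$ can be generated from $g$ and an independent uniform *label* in $(\mathcal S\setminus\{P,T\})\cup\{\bot\}$, so that the following holds for every label $R\ne\bot$.

(i) If $R$ is not projected between $P$ and $T$, one child consists of the points strictly on their side of the hyperplane through $R$ with normal $g$.

(ii) Otherwise, one child contains $R$ and the member of $\{P,T\}$ of the other color.

*Proof.* For fixed $g$ we give a bijection from labels to gaps. Say $P$ is to the left of $T$. A point left of $P$ gets the gap immediately to its right. A point right of $T$ gets the gap immediately to its left.

Suppose that $m$ points, and thus $m+1$ gaps, lie between $P$ and $T$. Among these, the $j$-th red point from the left gets the $j$-th gap from the left. It lies to the right of that gap, together with $T$. The $j$-th blue point from the right gets the $j$-th gap from the right, and so stays with $P$. One gap remains, and it goes to $\bot$. ∎

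To *track* the pair means to enter this child, and in case (ii) to let $R$ replace the member of its own color.

**Theorem 4.3.** With probability at least $c$, the delay of $\mathcal A$ after one run is $N^{O(1)}$.

The proof tracks a closest red-blue pair without interfering.

*Proof.* Let $s(n)$ be the infimum, over cells of $n$ points, of the probability of reaching a leaf without drawing $\bot$. Cell sizes strictly decrease, so
$$s(n)\ge\prod_{i=3}^n\Big(1-\frac1{i-1}\Big)=\frac1{n-1}.\tag{4.1}$$

We show $s(n)\ge c_0f(n)$ by induction, where $f(n)=1+n^{-1/2}$. For bounded $n$ this follows from (4.1) if $c_0$ is small. The larger child has mean size at most $3n/4$, and $f\le2$ is convex and decreasing. So for large $n$,
$$s(n)\ge c_0\Big(f(3n/4)-\frac2{n-1}\Big)\ge c_0f(n).$$

By (3.1), one step multiplies the length of the pair by more than $x\ge1$ with probability at most $1/(2x)$. The positive part of the logarithm of this factor therefore has mean at most $1/2$. By Markov's inequality, the growth over $H$ steps exceeds $e^{2H/c_0}$ with probability at most $c_0/4$. Lemma 4.1 completes the proof. ∎

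## 5 Data Properties

The relevant property of a cell is the width of a set of directions. We use two parameters, $\beta\ge1$ and a large integer $k$, and we put $\alpha=32\ln(4k)$.

### 5.1 Wide sets

Let $Y$ be a finite set of vectors of norm at most 1. Define
$$U(Y)=\ln\mathbb E\,e^{\beta M_Y(h)},$$
where $h$ is standard Gaussian, and $U(\emptyset)=-\infty$. By Jensen's inequality and Theorem 3.1(a),
$$\beta w(Y)\le U(Y)\le\beta w(Y)+\beta^2/2.$$

**Lemma 5.1.** Let $\beta^2\ge\alpha$ and $U(Y)\ge4\beta^2$. With probability at least $1-1/k$ over $g$, both sets $Y^\pm=\{y\in Y:\pm\langle g,y\rangle>0\}$ satisfy
$$U(Y^\pm)\ge(1-5\alpha/\beta^2)\,U(Y).$$

The idea is that adding a small multiple of $g$ to $h$ raises the potential, and only $Y^+$ can be responsible for the rise.

*Proof.* Write $U=U(Y)$ and $w=w(Y)$, so that $3\beta\le w\le U/\beta$. Put $t=\sqrt\alpha/\beta\le1$ and
$$\varphi(u)=\ln\mathbb E_h\,e^{\beta M_Y(h+ug)},\qquad \psi(s)=\ln\mathbb E_h\,e^{sM_Y(h)}.$$
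Then $\ln\mathbb E_ge^{\varphi(u)}=\psi(\beta\sqrt{1+u^2})$. The function $\psi$ is convex and $sw\le\psi(s)\le sw+s^2/2$. Hence $w\le\psi'(s)\le w+2s$ for $s\ge0$.

As a function of $g$, $\varphi(t)$ is $\sqrt\alpha$-Lipschitz. Theorem 3.1(a) gives
$$\mathbb E\varphi(t)\ge\psi(\beta\sqrt{1+t^2})-\frac\alpha2\ge U+\frac{w\beta t^2}3-\frac\alpha2\ge U+\frac\alpha2.$$
So $\varphi(t)\ge U+\alpha/4\ge U+\ln2$, except with probability $e^{-\alpha/32}=1/(4k)$.

Next, $\psi(\beta\sqrt{1+4t^2})\le U+2\beta t^2(w+2\sqrt5\,\beta)$. By Markov's inequality, except with probability $1/(4k)$,
$$\varphi(2t)\le U+2\alpha U/\beta^2+10\alpha\le(1+5\alpha/\beta^2)U.$$

For $y\notin Y^+$ we have $\langle h+tg,y\rangle\le M_Y(h)$. For $y\in Y^+$ we have
$$\langle h+tg,y\rangle\le\tfrac12M_{Y^+}(h)+\tfrac12M_Y(h+2tg).$$
The Cauchy–Schwarz inequality now yields
$$e^{\varphi(t)}\le e^U+e^{(U(Y^+)+\varphi(2t))/2}.$$
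When both bounds on $\varphi$ hold, it follows that $U(Y^+)\ge2U-\varphi(2t)\ge(1-5\alpha/\beta^2)U$. The same argument applies to $-g$, and a union bound finishes the proof. ∎

### 5.2 Narrow sets

A *wedge* $W$ is the convex cone spanned by two nonzero vectors at an angle less than $\pi$. Its polar cone is $W^\circ=\{h:\langle h,x\rangle\le0\text{ for all }x\in W\}$.

Consider $\tau$ trials. In trial $i$, a wedge $W_i$ and a unit vector $v_i$ are chosen depending on the past. Then $h_i$ is drawn from the standard Gaussian law conditioned on $W_i^\circ$.

**Lemma 5.2.** There are constants $C_1,k_0$ with the following property. Let $Y$ be a finite set of unit vectors with $w(Y)\le20\beta$, and let $\tau\ge C_1\beta^2$ and $k\ge k_0$. With probability at least $7/8$, every $y\in Y$ with
$$\langle h_i,y\rangle\le|\langle h_i,v_i\rangle|/k\quad\text{for all }i\tag{5.1}$$
has $\operatorname{dist}(y,W_i)>1/10$ for at most $\tau/20$ indices $i$.

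In words, cuts that must spare a wedge still remove every direction that is often far from it.

*Proof.* First consider one trial, and let $E$ be a plane containing $W$. The component of $h$ orthogonal to $E$ is standard Gaussian and independent of the component in $E$. The length of the latter has its unconditioned law. This has two consequences:

- $\mathbb E\langle h,u\rangle^2\le2|u|^2$ for all $u$.
- We can write $h=g+e$, where $g$ is standard Gaussian given the past and $\mathbb E|e|\le3$. To see this, redraw the component in $E$.

Let $z$ be a unit vector with $\operatorname{dist}(z,W)\ge1/20$. Projecting $z$ onto $W^\circ$ gives a unit vector $v\in W^\circ$ with $\langle v,z\rangle\ge1/20$. Let $h'$ be the component of $h$ orthogonal to $v$. By the first consequence, $|\langle h',z\rangle|\le2$ with probability at least $1/2$.

The cone $W^\circ$ is closed under adding positive multiples of $v$. So, given $h'$, the value $\langle h,v\rangle$ is a standard normal variable conditioned on an upper half-line. It exceeds 60 with at least constant probability. Thus
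$$\Pr[\langle h,z\rangle\ge1]\ge p$$
for an absolute constant $p>0$.

Let $Z\subseteq Y$ be a $\rho$-net as in Theorem 3.1(b), for a small constant $\rho\le1/20$. Call trial $i$ *active* for $z\in Z$ if $\operatorname{dist}(z,W_i)\ge1/20$, and a *hit* if $\langle h_i,z\rangle\ge1$. By the Chernoff bound, the probability that $z$ has at least $\tau/20$ active trials but fewer than $p\tau/40$ hits is at most $e^{-p\tau/160}$. If $C_1$ is large in terms of $\rho$, then with probability at least $15/16$ this happens for no $z\in Z$.

Let $z_y$ be a net point nearest to $y$, and put
$$X=\max_{y\in Y}\sum_i|\langle h_i,y-z_y\rangle|+\frac1k\sum_i|\langle h_i,v_i\rangle|.$$
The vectors $y-z_y$ have norm at most $\rho$, and their set has width at most $40\beta$. The two consequences and Theorem 3.1(c) give
$$\mathbb EX\le\sqrt\tau\,(40\beta+\rho\sqrt\tau)+3\rho\tau+2\tau/k.$$
For small $\rho$ and large $C_1,k_0$, this is at most $p\tau/1000$. Then $X<p\tau/40$ with probability at least $15/16$.

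Suppose both events occur and some $y$ contradicts the lemma. Then $z_y$ has at least $p\tau/40$ hits. By (5.1), each hit satisfies
$$1\le|\langle h_i,y-z_y\rangle|+|\langle h_i,v_i\rangle|/k.$$
So $X\ge p\tau/40$, a contradiction. ∎

## 6 Single Linkage Clustering and Minimum Spanning Tree

### 6.1 Analysis of one run

**Theorem 6.1.** Let $0<\varepsilon\le1/2$. For every $\mathcal P$ and $\mathcal A$, with probability at least $cN^{-\varepsilon}$ the delay of $\mathcal A$ after one run is $\exp(O(\varepsilon^{-1}\log^3\varepsilon^{-1}))$.

We steer the path by conditioning its steps, and then bound the cost of the conditioning. Wide phases are cheap, but each one lets the pair grow. The narrow phase is expensive, but it occurs only once.

*Proof.* Let $k=\lceil C_2/\varepsilon\rceil$ for a large constant $C_2$, and put
$$\beta^2=\frac{\ln N}{k\ln k},\qquad \ell=\Big\lfloor\frac{\beta^2}{10\alpha}\Big\rfloor,\qquad \tau=\lceil C_1\beta^2\rceil.$$
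If $\ell=0$, then $\ln N=O(k\ln^2k)$ and Theorem 4.3 suffices. So assume $\ell\ge1$. The steered path stops at a leaf or after $H$ steps.

At the start of a phase, let $P,T$ be a closest red-blue pair of the current cell $\mathcal S$, with $P$ red. Put $\delta=|P-T|$ and $O=P$. Define
$$y_x=\frac{x-O}{|x-O|},\qquad Y=\{y_x:x\in\mathcal S,\ \delta\le|x-O|\le k^9\delta\}.$$

**Wide phase: $w(Y)>20\beta$.** By the variance bound in Theorem 3.1(a), the blue or the red part of $Y$ has width at least $20\beta-2$.

- In the blue case, let $Y'$ be that part, and follow the cell of $P$.
- In the red case, let $Y'$ consist of the vectors $(x-T)/(2|x-P|)$ for the corresponding red points $x$, and follow the cell of $T$. These vectors have norm at most 1 and width at least $(20\beta-2)/2-1/2$.

In both cases $U(Y')\ge8\beta^2$. Whichever gap is cut, the child of the followed point keeps all points on one side of that point. We replace $Y'$ by the corresponding half.

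Do this for $\ell$ steps, conditioning each direction on the event of Lemma 5.1. Since $(1-5\alpha/\beta^2)^\ell\ge1/2$, we have $U(Y')\ge4\beta^2$ throughout. In particular $Y'$ stays nonempty, so the cell keeps a red-blue pair of length at most $2k^9\delta$. Then a new phase starts.

**Narrow phase: $w(Y)\le20\beta$.** This phase lasts to the end of the path, with $O$, $\delta$ and $Y$ fixed. It has up to five stages. In stage $j$ we keep the tracked pair, still called $P,T$, in the ball around $O$ of radius $a_j=k^{2(j-1)}\delta$.

In each step, draw the label $R$ of Lemma 4.2 conditioned on not being $\bot$. Call it

- *inner* if $|R-O|\le a_j$,
- *middle* if $a_j<|R-O|\le ka_j$,
- *far* otherwise.

For an inner label, draw $g$ freely. For other labels, condition $g$ on not projecting $R$ between $P$ and $T$. Then track the pair, which stays in the ball. A stage $j\le4$ ends after the step with its $\tau$-th middle label. If a middle label is drawn in stage 5, we *abort*.

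For a far label, the condition has probability at least $1-1/(k-1)$ by (3.1). For a middle label, let $u_P,u_T$ be the unit vectors from $R$ towards $P,T$. Expanding $|P-O|^2\le|R-O|^2$ gives
$$\langle u_P,y_R\rangle\le-\frac{|P-R|}{2|R-O|},\tag{6.1}$$
and likewise for $T$. Every red-blue pair of the cell has length at least $\delta$. Hence
$$\pi-\angle PRT\ge|u_P+u_T|\ge\frac{\delta}{2ka_j}\ge\frac1{2k^9}.$$
So the condition has probability at least $k^{-10}$.

**An abort has probability at most $1/2$.** At a middle label $R$, let $W_R$ be the wedge spanned by $u_P$ and $u_T$. Choose the sign of $h=\pm g$ so that $h\in W_R^\circ$. Then $h$ has the conditioned law of Section 5.2, and the child consists of the points $x$ with $\langle h,x-R\rangle<0$.

Apply Lemma 5.2, with $v=y_R$, to the middle labels of each of the first four stages. Unfinished stages are completed by dummy trials. With probability at least $1/2$, all four conclusions hold. Assume that they do and that stage 5 nevertheless draws a middle label $R_5$.

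For $j\le4$, pick $R_j$ uniformly and independently among the middle labels of stage $j$. Let $j<j'\le5$. The point $R_{j'}$ survived stage $j$, and it is at least $k$ times farther from $O$ than every middle label of that stage. So $y_{R_{j'}}\in Y$ satisfies (5.1) for stage $j$. Therefore
$$\operatorname{dist}(y_{R_{j'}},W_{R_j})\le1/10\tag{6.2}$$
fails with probability at most $1/20$ over the choice of $R_j$. There are ten pairs $j<j'$, so some choice satisfies (6.2) for all of them.

By (6.1), all vectors of $W_{R_j}$ have nonpositive inner product with $y_{R_j}$. So (6.2) gives $\langle y_{R_j},y_{R_{j'}}\rangle\le1/10$ for all $j<j'$.

On the other hand, each of $y_{R_2},\dots,y_{R_5}$ is within $6^\circ$ of a direction in $W_{R_1}$. Among four directions in a wedge, two are within $60^\circ$. So two of our vectors are within $72^\circ$, and $\cos72^\circ>1/10$. This is a contradiction.

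**Total cost.** Excluding $\bot$ costs a factor of at most $(1-1/(k-1))^{-1}$ per step while the cell has at least $k$ points. By the product in (4.1), it costs at most $k$ over all smaller cells together. So on paths without abort, the density of the steered law with respect to the true law is at most
$$k\cdot\Big(1-\frac1{k-1}\Big)^{-2H}\cdot k^{40\tau}=N^{O(1/k)}\le N^{\varepsilon}.$$
The true process thus follows such a path with probability at least $N^{-\varepsilon}/2$. By Lemma 4.1, it does so and reaches a leaf with probability at least $N^{-\varepsilon}/2-N^{-2}$.

There are at most $H/\ell+1=O(k\ln^2k)$ phases, and each multiplies the length of the pair by at most $2k^9$. So that leaf contains a red-blue pair of length at most $\exp(O(k\ln^3k))\,\delta(\mathcal A)$. ∎

### 6.2 Analysis of RP-SLC

A run takes expected time $O(dN(\log N+minPts))$. Since $G$ carries true distances, no merger happens too early. The next theorem bounds how late mergers can be.

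**Theorem 6.2.** Let $r=N^\varepsilon$ with $C\ln N\le r\le\sqrt N$. There is a factor
$$\Delta=\min\big\{\exp(O(\varepsilon^{-1}\log^3\varepsilon^{-1})),\ N^{O(1)}\big\}$$
such that on every input the following hold whp.

(a) The delay of $G$ is at most $\Delta$.

(b) For all $i$, the $i$-th merger of RP-SLC has at most $\Delta$ times the height of the $i$-th true merger. In particular, the computed tree is a $\Delta$-approximate MST.

(c) If $r\ge\ln^5N$, any two points are joined at no more than $\Delta^{\lceil4/\varepsilon\rceil}$ times their true height.

Parts (b) and (c) apply the bound for one run to the components formed by the earlier runs.

*Proof.* Use Theorem 4.3, or Theorem 6.1 with $\varepsilon/4$. One run gives a fixed set delay at most $\Delta$ with probability at least $p$, where $p\ge cr^{-1/4}$. If $r<\ln^2N$, the minimum is attained by its second term, and we may take $p\ge c$. In all cases $pr$ is at least a large multiple of $\ln N$. A union bound gives (a).

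(b) Let $\lambda$ be the height of the $i$-th true merger. Keep only edges of length at most $\Delta\lambda$. Suppose that the runs so far leave $N-i+D$ components, with $D>0$. Adding all pairs at distance at most $\lambda$ would leave at most $N-i$ components. So we can select $D$ components $K$ with $\delta(K)\le\lambda$.

In the next run, each of them gains an outgoing edge with probability at least $p$. The number of components falls by at least half the number of successes. So the expectation of $\max(D,0)$ shrinks by a factor $1-p/2$ per run, and whp it ends at zero for all $i$.

(c) Let $P,T$ be joined at true height $\lambda$, and put $m=\lceil4/\varepsilon\rceil$. Keep only edges of length at most $\Delta^m\lambda$. For $0\le i\le m$, let $V_i$ be the true cluster of $P$ at height $\Delta^i\lambda$. Let $n_i$ count the current components that meet $V_i$.

While $P$ and $T$ are disconnected, $2\le n_0\le\dots\le n_m\le N$. So $n_{i+1}\le N^{1/m}n_i$ for some $i$. If a component $K$ meets $V_i$, then $K\cap V_{i+1}$ contains some but not all of $V_i$. Hence $\delta(K\cap V_{i+1})\le\Delta^i\lambda$.

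With probability at least $p$, the next run has an edge of length at most $\Delta^{i+1}\lambda$ leaving $K\cap V_{i+1}$. Such an edge ends in $V_{i+1}\setminus K$. Thus $n_{i+1}$ falls by at least $pn_i/2$ in expectation, and $\prod_in_i$ shrinks in expectation by a factor $1-pN^{-1/m}/2$.

After $r$ runs, $P$ and $T$ are therefore disconnected with probability at most $N^{m+1}e^{-c\sqrt r}$. Since $m=O(\log N)$, a union bound over all pairs applies. ∎

### 6.3 Nearest neighbor queries

A query point $Q$ can be routed through a tree by the same comparisons as the data.

**Corollary 6.3.** Fix $\varepsilon\le1/2$, and let $N$ be large. Build $CN^\varepsilon$ trees with $minPts\ge C_\varepsilon\ln N$. For every data set and every fixed $Q$, with probability at least $9/10$ the leaves reached by $Q$ contain an $\exp(O(\varepsilon^{-1}\log^3\varepsilon^{-1}))$-approximate nearest neighbor.

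*Proof.* We may assume $Q\notin\mathcal P$. Apply the proof of Theorem 6.1 to $\mathcal P\cup\{Q\}$, with $\mathcal A=\{Q\}$ and leaf threshold $minPts+1$. The followed cell always contains $Q$.

The actual tree differs only in that it never cuts the gap immediately to the right of $Q$. Every path that avoids these gaps is at least as likely as before.

A steered step has density at most $2k^{10}$. So the steered path uses such a gap with probability at most $2k^{10}H/minPts\le1/4$. It therefore avoids both these gaps and an abort with probability at least $1/4$. As before, each tree succeeds with probability at least $cN^{-\varepsilon}$. ∎

## 7 Worst-Case Data

**Theorem 7.1.** Let $minPts\le\sqrt N$ and $r=N^\varepsilon\ge\ln N$. There is a set of at most $N$ points, in dimension at most $N$, on which the delay is at least $2^{c/\varepsilon-C}$ with probability at least $9/10$.

The data consist of a point $P$ and many tight groups. Groups farther from $P$ are smaller and more numerous. A group that supplies pivots shrinks faster than the rest of the cell. Groups a little farther out then take over and cut it away from $P$.

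*Proof.* Let $L$ be a multiple of 4 of order $C\ln r$, with $C$ large, and let $J=\lfloor\log_2N/(4L)\rfloor$. We may assume that $J$ exceeds any given constant.

Put $P$ at the origin. For $1\le j\le J$, create $2^{jL}$ groups of *level* $j$, each with
$$m_j=minPts\cdot2^{5(J-j)L/4}$$
points. Each group has its own coordinate axis, and lies in a tiny ball centered on that axis at distance $2^j$ from $P$. There are at most $N$ points. We assign level $-\infty$ to $P$.

Follow the cell of $P$ for $J-2$ *rounds* of $L$ steps. As the radii of the balls tend to zero, these steps obey the following description with probability tending to 1.

- The group of the pivot is cut at a uniform rank. Of its $z$ points, it keeps at most $\lceil Uz\rceil$, where $U$ is a fresh uniform variable in $[0,1]$.
- Every other group is kept or discarded whole. A pivot of level $j$ discards a given group of level $i$ with probability $\arctan(2^{i-j})/\pi$.

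A group is *intact* if it is in the cell and has never supplied a pivot. We stop the process at the first violation of one of three rules, and count nothing after stopping.

1. During round $t$, the cell has at least $m_{t+1}$ points.
2. Pivots in round $t$ have level at most $t+24$.
3. From round $j$ on, pivots have level at most $j+24$ as long as some group of level $j$ is intact.

Call a probability *negligible* if it is at most $(JL)^{O(1)}2^{-cL}$.

**Violations are negligible.** In each step, say that a group wins a coin toss if it is projected to the side of $P$ opposite to the pivot. If $P$ is the pivot, use the left side. The pivot's group tosses a separate coin. The axes are orthogonal, so all these coins are fair and independent.

The number of groups of level $t+1$ that win the first $tL$ tosses is binomial with mean $2^L$. Except with negligible probability, it exceeds $JL$. At most $JL$ groups supply pivots, so one of the winners stays intact through round $t$. This gives rule 1. In particular, no leaf is reached yet.

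A group of level $i$ survives a pivot of level $j\le i$ with probability at most $\frac12(1+2^{j-i})$. By rule 2, for $i\ge t+23$ the expected number of groups of level $i$ at the start of round $t$ is at most
$$2^{iL}\,2^{-(t-1)L}\,e^{2L}\le2^{(i-t+4)L}.\tag{7.1}$$
So from then on, the expected number of points of level above $t+24$ is at most
$$\sum_{i\ge t+25}2^{(i-t+4)L}m_i\le m_{t+1}\sum_{u\ge24}2^{(5-u/4)L}\le2^{1-L}m_{t+1}.$$
The cell has at least $m_{t+1}$ points during round $t$, and also whenever a group of level $t$ is intact. Since pivots are uniform, violations of rules 2 and 3 are negligible.

**Intact groups disappear.** At the start of round $j$, the expected number of groups of level $j$ is at most $2^{27L}$. This follows from (7.1) if $j\ge24$, and it is trivial otherwise. By rule 3, each later step ends the intact state of such a group with at least constant probability.

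Hence there is a constant $A_1$ such that, except with negligible probability, none is intact after round $j+A_1$. At most $JL$ groups of level $j$ then remain.

**The remaining groups disappear.** Fix one of them, $Z$, and consider the next $A_2$ rounds, where $A_2$ is a large constant. By rule 2, each pivot outside $Z$ discards $Z$ with at least constant probability. So $Z$ survives $L$ such pivots with negligible probability.

The only other way for $Z$ to survive is to supply more than $u=(A_2-1)L$ pivots. A product of $u$ uniform variables exceeds $e^{-0.9u}$ with probability $e^{-\Omega(u)}$. So except with negligible probability, after $u$ pivots of its own $Z$ has at most $m_je^{-0.9u}+u$ points.

Note that $\frac54\ln2<0.87$. By rule 1, the cell has at least
$$m_{j+A_1+A_2+1}\ge\max\{m_je^{-0.87(A_1+A_2+1)L},\ 2^L\}$$
points, provided that $j+A_1+A_2\le J-2$. For large $A_2$, the share of $Z$ in the cell is thus negligible. So is the probability that it supplies another pivot.

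We conclude that, except with negligible probability, the leaf of $P$ contains no point of level $1,\dots,J-A_1-A_2-2$. Since $JL\le2r$, the choice of $L$ makes this probability less than $1/(10r)$. So with probability at least $9/10$, all edges of $G$ at $P$ have length at least $2^{J-O(1)}$. As $\delta(\{P\})\le3$ and $J=\Omega(1/\varepsilon)$, the theorem follows. ∎

The proof is unchanged if $P$ is a query rather than a data point. So Corollary 6.3 is nearly tight as well.

## 8 RP-SLC with Pivot Edges

The cell in Section 7 meets many points close to $P$, but it uses them only as pivots. Suppose that $G$ also joins each pivot to all points of the cell that it splits. These distances cost asymptotically no more than the projections.

**Theorem 8.1.** Let $minPts\le\sqrt N$ and $\ln^2N\le r=N^\varepsilon\le\sqrt N$. With pivot edges, whp any two points $P,T$ are joined by a path of at most two edges and length $O(|P-T|/\varepsilon)$. So the delay is $O(1/\varepsilon)$, and all heights are correct within this factor. On some planar inputs, the delay is $\Omega(1/\varepsilon)$ with probability at least $9/10$.

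*Proof.* Let $k=C/\varepsilon$. Condition each pivot $R$ with $|R-P|>k|P-T|$ on not separating $P$ and $T$. By (3.1) and Lemma 4.1, with probability at least
$$\Big(1-\frac1{2k}\Big)^H-N^{-2}\ge \tfrac12r^{-1/4},$$
the two points stay together until they reach a leaf or meet a closer pivot. Either case gives the required path. Since there are $r\ge\ln^2N$ runs, whp every pair succeeds.

For the lower bound, let $|P-T|=1$. Put the other points in a tiny group at distance $D\ge1$ from both. The edge $PT$ arises only if $P$ and $T$ share a leaf, or if one of them becomes the pivot while they are together.

Consider the first $u=\lfloor\ln N/8\rfloor$ steps. A pivot in the group separates $P$ and $T$ with probability at least $1/(4D)$. Otherwise, as in Section 7, at least $Uz-1$ of the group's $z$ points stay with them.

Except with probability $N^{-c}$, the product of $u$ uniform variables is at least $N^{-1/4}$. The cell then keeps at least $N^{3/4}/2$ points. So it is not a leaf, and $P$ or $T$ becomes the pivot with probability at most $4uN^{-3/4}$.

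Hence one run produces $PT$ with probability $O(N^{-c/D})$. Taking $D=c/(2\varepsilon)$ and a union bound over the runs proves the claim. If this value of $D$ is below 1, the claim is trivial. ∎
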